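\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}
\setlist[enumerate]{nosep,label={\rm(\roman*)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\menge}[2]{\{{#1}~\big|~{#2}\}}
\newcommand{\scal}[2]{\langle {#1},{#2}\rangle}
\newcommand{\NN}{\mathbb N}
\newcommand{\RR}{\mathbb R}
\newcommand{\RP}{\mathbb R_+}
\newcommand{\RPP}{\mathbb R_{++}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\mathbf x}
\newcommand{\cQ}{\mathcal Q}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\prox}{Prox}
\DeclareMathOperator{\rad}{rad}
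\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{\bfseries Computing the proximity operator of the sum of nonconvex functions, with a sharp threshold for best approximation problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how accurately the proximity operator of a sum of nonconvex functions can be located from finitely many evaluations of the individual proximity operators, assuming that all these operators have nonempty values and that no further structure is known. For every instance in an infinite-dimensional Hilbert space, the infimum of the errors that can be guaranteed equals an explicit radius, defined by splitting the quadratic term among the summands. One dual ascent algorithm meets every larger tolerance after finitely many steps, and its averages converge strongly when the radius and the tolerance are zero. We then consider two sets in $\RR^d$ with reach $\rho$ and transversality constant $\vartheta\in\left]0,1\right[$, and a point within distance $h$ of their intersection. The number of projections needed to approximate a nearest common point is bounded independently of $d$ if $h<\vartheta\rho$. If $h>\vartheta\rho$, it is at least exponential in $d$ in the worst case, even for randomized methods.
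\end{abstract}

{\small
\noindent{\bfseries AMS Subject Classifications:}
Primary: 49M27, 90C26; Secondary: 41A65, 65K05, 90C60.

\noindent{\bfseries Keywords:}
Best approximation, Douglas--Rachford algorithm, dual decomposition, nonconvex function, oracle complexity, positive reach, proximity operator, Voronoi cell.
}

\section{Introduction}

This paper is about \emph{computing the proximity operator of a sum of nonconvex functions} when only the proximity operators of the summands are available. We ask for global minimizers throughout. For indicator functions, this is the \emph{best approximation problem} for an intersection of nonconvex sets.

In the convex case, the problem is solved by \emph{Dykstra's algorithm} and its extensions \cite{BD86,BC08,Com09} and, under a qualification condition, by the \emph{averaged alternating modified reflections algorithm} \cite{AC18}. Dao and Phan \cite{DP20} showed that one can share the quadratic term between two summands, with much freedom in the weights and centers, and then run the Douglas--Rachford or Peaceman--Rachford algorithm; see also \cite{ACT21}. Under a range condition, this computes $\prox_{f+g}(r)$ when $f$ and $g$ are $\alpha$- and $\beta$-convex with $\alpha+\beta>-1$. No nonconvex set is covered, because an indicator function is weakly convex only if it is convex. For nonconvex sets, under regularity conditions, alternating and averaged projections converge locally to a common point \cite{LLM09}, but this need not be a nearest one. The case of one nonconvex function under affine constraints is studied in \cite{ACO16,HTTW26}. These works analyze particular methods. They leave open whether a cleverer use of the same proximity operators could do more.

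\emph{Our aim is to show that, in infinite dimension and without further knowledge of the functions, splitting the quadratic term gives all the accuracy that the individual proximity operators can guarantee.} We treat the free parameters of \cite{DP20} as dual variables and use them to define a radius $\eps_*\geq0$ for each instance. The results are as follows.
\begin{enumerate}
\item In infinite dimension, finitely many evaluations can guarantee an error below $\eps$ if and only if $\eps>\eps_*$, and one algorithm achieves this whenever it is possible. In finite dimension, the impossibility part holds until the number of evaluations is about the dimension (Theorem~\ref{t:main}).
\item One has $\eps_*=0$ if the subgradient inequalities behind \cite{DP20} hold \emph{at the solution only}. For two functions satisfying this condition, and in high dimension, the complexity of our algorithm with suitable parameters is optimal among deterministic methods up to an absolute constant (Theorem~\ref{t:rate}).
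\item For sets, the convex hull of the Voronoi cells takes over the role of the sum of the normal cones (Corollary~\ref{c:voronoi}). For two transversal sets of positive reach, the resulting distance threshold separates dimension-free from exponential complexity (Theorem~\ref{t:reach}).
\end{enumerate}

Several ingredients are known. Our dual problem is a Lagrangian decomposition \cite{GK87} with quadratic multipliers, as in abstract convexity \cite{BBKY22}; matching first and second moments is also the principle of \cite{OW05}. Regions of exactness of Lagrangian relaxations of nearest point problems are studied in \cite{CHS20}. The algorithm is a projected supergradient method with stepsizes in the spirit of \cite{DHS11}. The hidden convexity used in Lemma~\ref{l:sphere} is of the kind found by Beck \cite{Bec07} for intersections of few balls. Our notion of guarantee is a local radius of information \cite{TWW88}, and the lower bounds use resisting oracles \cite{NY83}. To our knowledge, the identification of the dual radius with the limit of all methods, and the sharp threshold for positive reach, are new.

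Section~\ref{s:prep} sets up the model and defines $\eps_*$. The algorithm and the main results are in Section~\ref{s:main}, and Section~\ref{s:appl} treats best approximation.

\section{Preparation}
\label{s:prep}

Let $X\neq\{0\}$ be a real Hilbert space. We write $\NN=\{0,1,\dots\}$, $\RP=\left[0,+\infty\right[$, and $\RPP=\left]0,+\infty\right[$. For a proper function $f\colon X\to\left]-\infty,+\infty\right]$ and $\gamma\in\RPP$, set
\begin{equation}
\prox_{\gamma f}(z):=\argmin_{x\in X}\Big(f(x)+\frac1{2\gamma}\|x-z\|^2\Big).
\end{equation}
For the indicator function $\iota_C$ of a set $C$, this is the projector $P_C$. We call $f$ \emph{admissible} if it is proper and $\prox_{\gamma f}(z)\neq\varnothing$ for all $\gamma\in\RPP$ and $z\in X$. For example, every proper weakly lower semicontinuous function that is bounded below is admissible.

Throughout, $m\geq2$, the functions $f_1,\dots,f_m$ are admissible, $r\in X$, and
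\begin{equation}
F:=\sum_{i=1}^m f_i+\frac12\|\cdot-r\|^2,\qquad V:=\inf F,\qquad S:=\argmin F=\prox_{f_1+\dots+f_m}(r).
\end{equation}
We assume that $V<+\infty$ and $S\neq\varnothing$, and call the elements of $S$ \emph{solutions}. A positive factor in front of the sum can be absorbed into the functions.

A \emph{query} is a triple $(i,\gamma,z)\in\{1,\dots,m\}\times\RPP\times X$. An \emph{answer} to it is any pair $(x,f_i(x))$ with $x\in\prox_{\gamma f_i}(z)$. A \emph{record} is a finite list of queries with their answers; the queries may be chosen in any way. A \emph{rival} of a record is a family of admissible functions $(\tilde f_1,\dots,\tilde f_m)$ for which all recorded answers are correct and whose objective $\tilde F$ satisfies $\inf\tilde F\leq V$. In particular, $(f_1,\dots,f_m)$ is a rival. We say that the record \emph{guarantees $y\in X$ to accuracy $\eps$} if
\begin{equation}
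\|\tilde p-y\|<\eps\quad\text{for every solution $\tilde p$ of every rival.}
\end{equation}
In words, the error bound follows from the answers and from the fact that the optimal value is at most $V$. A guarantee persists when the record is enlarged.

We now split the quadratic term. Put $f_0:=0$. A \emph{splitting} is a pair $\lambda=(u,\sigma)\in X^{m+1}\times\RPP^{m+1}$, indexed by $0,\dots,m$, with $\sum_iu_i=0$ and $\sum_i\sigma_i=1$. Its \emph{centers} are $z_i:=r+u_i/\sigma_i$. For $\bx=(x_0,\dots,x_m)\in X^{m+1}$, define
\begin{equation}
\label{e:L}
L(\bx,\lambda):=\sum_{i=0}^m\Big(f_i(x_i)+\frac{\sigma_i}2\|x_i-r\|^2-\scal{u_i}{x_i-r}\Big)
\quad\text{and}\quad
\Phi(\lambda):=\min_{\bx}L(\bx,\lambda).
\end{equation}
The minimum is attained exactly when $x_0=z_0$ and $x_i\in\prox_{f_i/\sigma_i}(z_i)$ for $i\geq1$, so $m$ queries determine $\Phi(\lambda)$. Moreover,
\begin{equation}
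\label{e:growth}
L(\bx,\lambda)\geq\Phi(\lambda)+\frac{\sigma_0}2\|x_0-z_0\|^2
\quad\text{and}\quad
L((x,\dots,x),\lambda)=F(x).
\end{equation}
Hence $\Phi(\lambda)\leq V$. The \emph{radius} of $\lambda$ and the \emph{splitting radius} of the problem are
\begin{equation}
\rad(\lambda):=\sqrt{\frac{2(V-\Phi(\lambda))}{\sigma_0}}
\quad\text{and}\quad
\eps_*:=\inf_\lambda\rad(\lambda).
\end{equation}

\begin{proposition}[guarantee from a splitting]
\label{p:cert}
Let $\lambda$ be a splitting, and let a record contain the queries $(i,1/\sigma_i,z_i)$ for $i=1,\dots,m$. Then every solution $\tilde p$ of every rival satisfies $\|\tilde p-z_0\|\leq\rad(\lambda)$.
\end{proposition}
\begin{proof}
The value $\Phi(\lambda)$ is the same for all rivals. Applying \eqref{e:growth} to the rival gives $V\geq\tilde F(\tilde p)\geq\Phi(\lambda)+\frac{\sigma_0}2\|\tilde p-z_0\|^2$.
\end{proof}

The next lemma goes in the other direction: it merges many lower bounds into one splitting. Let $\cQ$ be the convex cone of functions $x\mapsto c+\scal vx-\frac a2\|x\|^2$ with $c\in\RR$, $v\in X$, and $a\in\RP$.

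\begin{lemma}[splitting from finitely many minorants]
\label{l:sphere}
For $i=1,\dots,m$, let $\cQ_i\subseteq\cQ$ be a nonempty finite set of minorants of $f_i$. Let $p\in S$, $y\in X$, $\eps>\|p-y\|$, and $\Sigma:=\menge{x\in X}{\|x-y\|=\eps}$. Suppose that the span $Y$ of $r-y$ and the vectors $\nabla q(y)$, $q\in\bigcup_i\cQ_i$, is not all of $X$, and that
\begin{equation}
\label{e:sphere}
\forall x\in\Sigma,\quad \frac12\|x-r\|^2+\sum_{i=1}^m\max_{q\in\cQ_i}q(x)>V.
\end{equation}
Then $\eps_*<\eps$.
\end{lemma}
\begin{proof}
Expand $\frac12\|\cdot-r\|^2$ and each $q\in\bigcup_i\cQ_i$ around $y$. On $\Sigma$ the second order terms are constant, so each of these functions is an affine function of $P_Y(x-y)$ there. Since $Y\neq X$, the vector $P_Y(x-y)$ ranges over the whole closed ball of radius $\eps$ in $Y$ as $x$ ranges over $\Sigma$. This ball is compact and convex. The minimax theorem therefore gives $q_i\in\conv\cQ_i$ such that
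\begin{equation}
Q:=\frac12\|\cdot-r\|^2+\sum_{i=1}^mq_i>V\quad\text{on }\Sigma.
\end{equation}
Write $q_i(x)=c_i+\scal{u_i}{x-r}-\frac{\sigma_i}2\|x-r\|^2$ with $\sigma_i\geq0$, and set $u_0:=-\sum_{i\geq1}u_i$ and $\sigma_0:=1-\sum_{i\geq1}\sigma_i$. Then
\begin{equation}
\label{e:Q}
Q(x)=\sum_{i=1}^mc_i+\frac{\sigma_0}2\|x-r\|^2-\scal{u_0}{x-r}.
\end{equation}
Since $Q(p)\leq F(p)=V$ and $p$ lies on a chord of $\Sigma$, the function $Q$ is not concave. Thus $\sigma_0>0$, and $\menge{x}{Q(x)\leq V}$ is a closed ball, possibly of radius zero. It contains $p$ and misses $\Sigma$, so it lies in the open ball bounded by $\Sigma$. Comparing radii, we obtain
\begin{equation}
\label{e:small}
2(V-\min Q)/\sigma_0<\eps^2.
\end{equation}
Increasing $\sigma_1,\dots,\sigma_m$ slightly preserves $q_i\leq f_i$, $\sigma_0>0$, and \eqref{e:small}. We may therefore assume that $\lambda:=(u,\sigma)$ is a splitting. As $q_i\leq f_i$, the $i$th summand in \eqref{e:L} is at least $c_i$ for $i\geq1$. By \eqref{e:Q}, $\Phi(\lambda)\geq\min Q$, and so $\rad(\lambda)<\eps$.
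\end{proof}

\section{Main results}
\label{s:main}

For $\eps>0$, the inequality $\rad(\lambda)<\eps$ says that $\Phi(\lambda)+\sigma_0\eps^2/2>V$. The left-hand side is concave in $\lambda$, so we maximize it by an ascent method that moves both the centers and the weights.

Fix a tolerance $\eps\in\RP$, a length $\ell\in\RPP$, and $\eta_0\in\left]0,1/(m+1)\right]$. Let $\Delta_n$ be the set of all $\sigma\in\RR^{m+1}$ with $\sum_i\sigma_i=1$ and $\min_i\sigma_i\geq\eta_0/(n+1)$. Start from $u_i^0=0$ and $\sigma_i^0=1/(m+1)$. Given $\lambda^n=(u^n,\sigma^n)$, choose
\begin{subequations}
\label{e:alg}
\begin{equation}
x_i^n\in\prox_{f_i/\sigma_i^n}\big(r+u_i^n/\sigma_i^n\big)\quad(i=0,\dots,m).
\end{equation}
This takes $m$ queries. Let $\bar x^n$ be the mean of these $m+1$ points, and set
\begin{gather}
g_0^n:=\tfrac12\big(\|x_0^n-r\|^2+\eps^2\big),\qquad g_i^n:=\tfrac12\|x_i^n-r\|^2\quad(i\geq1),\qquad M_n:=\max_i\sqrt{2g_i^n},\\
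D_n:=\sum_{i=0}^m\|x_i^n-\bar x^n\|^2+\eps^2,\qquad b_n:=\frac{D_n}{\ell^2+M_n^2},\qquad t_n:=\frac{\eta_n\ell^2}{\ell^2+M_n^2}.
\end{gather}
Then update
\begin{equation}
u_i^{n+1}:=u_i^n-t_n(x_i^n-\bar x^n),\quad
\sigma^{n+1}:=P_{\Delta_n}\Big(\sigma^n+\frac{t_n}{\ell^2}g^n\Big),\quad
\eta_{n+1}:=\big(\eta_n^{-2}+b_n\big)^{-1/2}.
\end{equation}
\end{subequations}
Every $\lambda^n$ is a splitting. We put $\varphi_n:=\Phi(\lambda^n)+\sigma_0^n\eps^2/2$. The \emph{output} at step $n$ is $y_n:=x_0^k$, where $k$ maximizes $\varphi_k$ over $\{0,\dots,n\}$.

For the analysis, fix a splitting $\lambda=(u,\sigma)$ with centers $z_i$, and a number $\mu\in\left]0,\sigma_0/(m+1)\right]$. We move weight $\mu$ from the index $0$ to each of the others. This gives the splitting $\lambda'=(u',\sigma')$ with
\begin{equation}
\sigma_0':=\sigma_0-m\mu,\qquad \sigma_i':=\sigma_i+\mu\quad(i\geq1),\qquad u_i':=u_i+(\sigma_i'-\sigma_i)(z_0-r)\quad(i\geq0).
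\end{equation}
Set also
\begin{subequations}
\begin{gather}
E_n:=\sum_{i=0}^m\|u_i^n-u_i'\|^2+\ell^2\|\sigma^n-\sigma'\|^2,\qquad
G_n:=\sum_{i=0}^m\|x_i^n-z_0\|^2+\eps^2,\\
\zeta:=\sigma_0\rad(\lambda)^2-\big(\sigma_0-(m+1)\mu\big)\eps^2.
\end{gather}
\end{subequations}

\begin{lemma}[basic estimates]
\label{l:est}
With the above notation, the following hold:
\begin{enumerate}
\item\label{l:est_a}
$D_n\leq G_n$, $M_n\leq\|z_0-r\|+\sqrt{G_n}$, and $\eta_{n+1}^{-1}-\eta_n^{-1}\leq t_nG_n/(2\ell^2)$.
\item\label{l:est_b}
If $\varphi_n\leq V$ and $\eta_0\leq(n+1)\mu$, then $E_{n+1}\leq E_n-t_n(\mu G_n-\eta_nD_n-\zeta)$.
\item\label{l:est_c}
Suppose that $\varphi_n\leq V$ for all $n$ and that $\zeta\geq0$. Then $\sum_nt_n=+\infty$ and there is $K\in\RP$ with
\begin{equation}
\label{e:sum}
\forall n\in\NN,\quad \frac\mu2\sum_{k=0}^nt_kG_k\leq K+\zeta\sum_{k=0}^nt_k.
\end{equation}
If moreover $\zeta=0$, then $\sum_nG_n<+\infty$.
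\end{enumerate}
\end{lemma}
\begin{proof}
\ref{l:est_a}: The mean minimizes the sum of squared distances, so $D_n\leq G_n$. The bound on $M_n$ is the triangle inequality in $X\times\RR$. Finally,
$\eta_{n+1}^{-1}-\eta_n^{-1}=b_n/(\eta_{n+1}^{-1}+\eta_n^{-1})\leq\eta_nb_n/2=t_nD_n/(2\ell^2)$.

\ref{l:est_b}: Let $\bar g:=\frac12\|\bar x^n-r\|^2$. Since $\|\bar x^n-r\|\leq M_n$, we have $|g_i^n-\bar g|\leq M_n\big|\sqrt{2g_i^n}-\sqrt{2\bar g}\big|$. The triangle inequality in $X\times\RR$ then gives $\sum_i(g_i^n-\bar g)^2\leq M_n^2D_n$. Subtracting $\bar g$ from all coordinates of $g^n$ does not change $\sigma^{n+1}$. Also $\sigma'\in\Delta_n$, because $\min_i\sigma_i'\geq\mu$. Using the nonexpansiveness of $P_{\Delta_n}$, together with $\sum_i(u_i^n-u_i')=0$ and $\sum_i(\sigma_i^n-\sigma_i')=0$, we get
\begin{subequations}
\label{e:step}
\begin{align}
E_{n+1}&\leq E_n+2t_n\sum_{i=0}^m\Big((\sigma_i^n-\sigma_i')g_i^n-\scal{u_i^n-u_i'}{x_i^n-r}\Big)+t_n^2\Big(1+\frac{M_n^2}{\ell^2}\Big)D_n\\
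&=E_n+2t_n\Big(\varphi_n-L(\bx^n,\lambda')-\frac{\sigma_0'}2\eps^2\Big)+t_n\eta_nD_n.
\end{align}
\end{subequations}
Next, by the definition of $\lambda'$, by \eqref{e:growth}, and since $\sigma_0-m\mu\geq\mu$,
\begin{equation}
L(\bx,\lambda')=L(\bx,\lambda)+\frac\mu2\sum_{i=1}^m\big(\|x_i-z_0\|^2-\|x_0-z_0\|^2\big)\geq\Phi(\lambda)+\frac\mu2\sum_{i=0}^m\|x_i-z_0\|^2.
\end{equation}
As $\Phi(\lambda)=V-\sigma_0\rad(\lambda)^2/2$, it follows that $L(\bx^n,\lambda')+\sigma_0'\eps^2/2\geq V+(\mu G_n-\zeta)/2$. Insert this and $\varphi_n\leq V$ into \eqref{e:step}.

\ref{l:est_c}: We have $D_k\leq2\sum_ig_i^k\leq(m+1)M_k^2$. Thus $b_k\leq m+1$, which gives $\sum_k\eta_k=+\infty$. The indices $k$ with $\eta_k>\mu/2$ form an initial segment of $\NN$, and the sum of the $b_k$ over it is at most $4/\mu^2+m+1$. Hence the terms $t_k\eta_kD_k=\ell^2\eta_k^2b_k$ have a finite sum over this segment. For all other indices, $\eta_kD_k\leq\mu G_k/2$. Since \ref{l:est_b} applies to all but finitely many indices, summation yields \eqref{e:sum}.

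By \ref{l:est_a}, there is $c\in\RPP$ such that
\begin{equation}
\label{e:eta}
\forall k\in\NN,\quad \eta_k=t_k(1+M_k^2/\ell^2)\leq ct_k(1+G_k).
\end{equation}
If $\sum_kt_k$ were finite, then \eqref{e:sum} and \eqref{e:eta} would make $\sum_k\eta_k$ finite. So $\sum_kt_k=+\infty$. If $\zeta=0$, then $\sum_kt_kG_k<+\infty$, and \ref{l:est_a} gives $\inf_k\eta_k>0$. Now \eqref{e:eta} shows that $\sum_kG_k/(1+G_k)<+\infty$, and hence $\sum_kG_k<+\infty$.
\end{proof}

We can now prove the main theorem.

\begin{theorem}[attainable accuracy]
\label{t:main}
Let $\eps\in\RPP$ and consider the following statements:
\begin{enumerate}
\item\label{t:main_rad} $\eps>\eps_*$.
\item\label{t:main_alg} In every run of \eqref{e:alg} with tolerance $\eps$, and for all sufficiently large $n$, the record of steps $0,\dots,n$ guarantees $y_n$ to accuracy $\eps$.
\item\label{t:main_rec} Some record guarantees some point to accuracy $\eps$.
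\end{enumerate}
Then \ref{t:main_rad}$\implies$\ref{t:main_alg}$\implies$\ref{t:main_rec}. Conversely, if \ref{t:main_rec} holds with a record of $N$ queries and $N+m+1<\dim X$, then \ref{t:main_rad} holds. In particular, the three statements are equivalent if $X$ is infinite-dimensional.

If all the $f_i$ are indicator functions, the same conclusions hold when only families of indicator functions are admitted as rivals.
\end{theorem}
\begin{proof}
\ref{t:main_rad}$\implies$\ref{t:main_alg}: Take a splitting $\lambda$ with $\rad(\lambda)<\eps$ and define $\mu$ by $(m+1)\mu=\sigma_0(1-\rad(\lambda)^2/\eps^2)$. Then $\zeta=0$. If $\varphi_n\leq V$ for all $n$, then Lemma~\ref{l:est}\ref{l:est_c} gives $\sum_nG_n<+\infty$, which contradicts $G_n\geq\eps^2$. So $\varphi_n>V$ for some $n$. From then on, the index $k$ that defines the output satisfies $\varphi_k>V$, that is, $\rad(\lambda^k)<\eps$. Since $x_0^k$ is the center of $\lambda^k$ with index $0$, Proposition~\ref{p:cert} gives the guarantee.

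\ref{t:main_alg}$\implies$\ref{t:main_rec}: This is clear.

For the converse, let a record of $N$ queries guarantee $y$ to accuracy $\eps$. Add one query for each function. A query $(i,\gamma,z)$ with answer $(x,f_i(x))$ provides the minorant
\begin{equation}
\label{e:minorant}
q:=f_i(x)+\frac1{2\gamma}\big(\|x-z\|^2-\|\cdot-z\|^2\big)\leq f_i,\quad\text{with}\quad q(x)=f_i(x).
\end{equation}
Let $\cQ_i$ consist of these minorants of $f_i$, and let $\psi_i:=\max_{q\in\cQ_i}q$. By \eqref{e:minorant}, \emph{all recorded answers are correct for any functions $\tilde f_i$ with $\psi_i\leq\tilde f_i\leq f_i$}. Define $\Sigma$ and $Y$ as in Lemma~\ref{l:sphere}. Then $\dim Y\leq N+m+1<\dim X$. Also $\|p-y\|<\eps$ for $p\in S$, because the original family is a rival.

Suppose that \eqref{e:sphere} fails at some $\tilde p\in\Sigma$. Define
\begin{equation}
\tilde f_i:=\min\big\{f_i,\ \psi_i(\tilde p)+\iota_{\{\tilde p\}}\big\}\quad(i=1,\dots,m).
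\end{equation}
Each $\tilde f_i$ is admissible, being the minimum of two admissible functions, and $\psi_i\leq\tilde f_i\leq f_i$. Moreover, $\tilde F(\tilde p)\leq V$, while $\tilde F=F\geq V$ at all other points. So $\tilde p$ is a solution of a rival and $\|\tilde p-y\|=\eps$, a contradiction. Thus \eqref{e:sphere} holds, and Lemma~\ref{l:sphere} gives $\eps_*<\eps$.

Finally, let $f_i=\iota_{C_i}$ and admit only indicator functions as rivals. Only the converse needs a new argument. No $\tilde p\in\Sigma$ satisfies both $\frac12\|\tilde p-r\|^2\leq V$ and $\max_i\psi_i(\tilde p)\leq0$, since otherwise the sets $C_i\cup\{\tilde p\}$ would form a rival with solution $\tilde p$. Hence the decreasing sets
\begin{equation}
\Sigma_k:=\Big\{x\in\Sigma~\Big|~\frac12\|x-r\|^2+k\sum_{i=1}^m\max\{\psi_i(x),0\}\leq V\Big\}\quad(k\in\NN)
\end{equation}
have empty intersection. On $\Sigma$, the function defining $\Sigma_k$ is a continuous function of $P_Y(x-y)$, which ranges over a compact ball. Therefore $\Sigma_k=\varnothing$ for some $k$. The elements of $k\cQ_i\cup\{0\}$ are minorants of $\iota_{C_i}$, and Lemma~\ref{l:sphere} applied to these sets gives $\eps_*<\eps$.
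\end{proof}

\begin{remark}
We comment on the meaning and the scope of Theorem~\ref{t:main}.
\begin{enumerate}
\item Let $0<\eps\leq\eps_*$, and let a deterministic method return $y$ after $N$ queries, where $N+m+1<\dim X$. The proof gives a rival that differs from the original family at no more than one point and has a solution $\tilde p$ with $\|\tilde p-y\|\geq\eps$. Given the same answers, the method also returns $y$ for this rival.
\item The obstruction does not come from multiple solutions. Suppose that no point of $S$ has been returned for all $m$ functions. Redefine each $\tilde f_i$ to be $+\infty$ except at $\tilde p$ and at its recorded points. The result is a rival whose only solution is $\tilde p$.
\item The algorithm uses neither $V$ nor $\eps_*$, and in general it cannot tell when the guarantee has begun. Any known bound $U\geq V$ gives the computable estimate $\|x_0^n-p\|^2\leq2(U-\Phi(\lambda^n))/\sigma_0^n$ for all $p\in S$.
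\item The converse concerns methods that know nothing else about the functions. Theorem~\ref{t:reach} gives a lower bound within a class of smooth sets.
\end{enumerate}
\end{remark}

We turn to convergence. Given $\delta\in\left]0,1\right[$ and $R\in\RPP$, we say that the \emph{one-point condition} holds at $p\in\bigcap_i\dom f_i$ with constants $(\delta,R)$ if there are $v_1,\dots,v_m\in X$ and $a_1,\dots,a_m\in\RPP$ such that
\begin{subequations}
\label{e:H}
\begin{gather}
\label{e:H1}
\forall i\in\{1,\dots,m\},\ \forall x\in X,\quad f_i(x)\geq f_i(p)+\scal{v_i}{x-p}-\frac{a_i}2\|x-p\|^2,\\
r=p+\sum_{i=1}^mv_i,\qquad\sum_{i=1}^ma_i\leq1-\delta,\qquad\sum_{i=1}^m\|v_i\|\leq R.
\end{gather}
\end{subequations}
For two functions that are $\alpha$- and $\beta$-convex with $\alpha,\beta<0$ and $\alpha+\beta>-1$, the range condition of \cite{DP20} gives \eqref{e:H} with $(a_1,a_2)=(-\alpha,-\beta)$. In general, \eqref{e:H} requires no convexity, and the domains may be discrete.

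Under \eqref{e:H}, set $v_0:=0$ and
\begin{equation}
\label{e:exact}
\sigma_i:=a_i\quad(i\geq1),\qquad\sigma_0:=1-\sum_{i=1}^ma_i\geq\delta,\qquad u_i:=v_i+\sigma_i(p-r)\quad(i\geq0).
\end{equation}
This is a splitting $\lambda$ with $z_0=p$. Up to a constant, the $i$th summand in \eqref{e:L} is $f_i-\scal{v_i}{\cdot-p}+\frac{\sigma_i}2\|\cdot-p\|^2$, which is minimal at $p$. So $\Phi(\lambda)=F(p)$, and \eqref{e:growth} shows that $S=\{p\}$ and $\rad(\lambda)=0$.

\begin{theorem}[strong convergence]
\label{t:conv}
Run \eqref{e:alg} with $\eps=0$, and set $\hat x_n:=\big(\sum_{k=0}^nt_k\bar x^k\big)/\sum_{k=0}^nt_k$. Then the following hold:
\begin{enumerate}
\item\label{t:conv_a} $\limsup_n\|\hat x_n-p\|\leq(1+\sqrt2)\eps_*$ for every $p\in S$. In particular, if $\eps_*=0$, then $(\hat x_n)_{n\in\NN}$ converges strongly to the unique solution.
\item\label{t:conv_b} If the one-point condition holds at $p$ with some constants, then $\sum_n\|x_i^n-p\|^2<+\infty$ for every $i$. In particular, $x_i^n\to p$ strongly.
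\end{enumerate}
\end{theorem}
\begin{proof}
Here $\varphi_n=\Phi(\lambda^n)\leq V$ for all $n$. Given a splitting $\lambda$, we use Lemma~\ref{l:est}\ref{l:est_c} with $\mu=\sigma_0/(m+1)$, so that $\zeta=\sigma_0\rad(\lambda)^2$.

\ref{t:conv_a}: We have $G_k\geq(m+1)\|\bar x^k-z_0\|^2$. Dividing \eqref{e:sum} by $\sum_{k\leq n}t_k\to+\infty$ and using convexity, we get $\limsup_n\|\hat x_n-z_0\|^2\leq2\rad(\lambda)^2$. Also $\|z_0-p\|\leq\rad(\lambda)$ by \eqref{e:growth}. Now take the infimum over $\lambda$.

\ref{t:conv_b}: For the splitting \eqref{e:exact}, we have $\zeta=0$ and $z_0=p$. Hence $\sum_nG_n<+\infty$.
\end{proof}

\begin{theorem}[complexity under the one-point condition]
\label{t:rate}
Let $\delta\in\left]0,1\right[$ and $0<\eps\leq R$. Then the following hold:
\begin{enumerate}
\item\label{t:rate_up} Suppose that the one-point condition holds at $p$ with constants $(\delta,R)$. Run \eqref{e:alg} with tolerance $\eps$, $\ell=R$, and $\eta_0=\delta/(4(m+1))$. Then $\|y_n-p\|<\eps$ whenever
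\begin{equation}
\label{e:count}
n\geq1400(m+1)^2\frac{R^2}{\delta^2\eps^2}.
\end{equation}
\item\label{t:rate_low} Let $m=2$, $N\leq(R^2-\eps^2)/(\delta^2\eps^2)$, and $\dim X\geq2N+2$. For every deterministic method that makes at most $N$ queries, there are two finite sets, whose indicator functions satisfy the one-point condition at some $p$ with constants $(\delta,R)$, and correct answers for which the output $y$ satisfies $\|y-p\|\geq\eps$.
\end{enumerate}
For $m=2$ and $\eps\leq R/2$, the two bounds agree up to an absolute constant.
\end{theorem}
\begin{proof}
\ref{t:rate_up}: Use the splitting \eqref{e:exact} and $\mu=2\eta_0$, so that $\zeta\leq0$. We have $\|p-r\|\leq R$ and $u_i'=v_i+\sigma_i'(p-r)$, hence $\sum_i\|u_i'\|\leq2R$. Since $\|\sigma^0-\sigma'\|\leq1$, this gives $E_0\leq5R^2$.

Suppose that $\varphi_k\leq V$ for all $k\leq n$. Lemma~\ref{l:est}\ref{l:est_a}--\ref{l:est_b} yields $\sum_{k\leq n}t_kG_k\leq5R^2/\eta_0$, and then $\eta_k^{-1}\leq7/(2\eta_0)$ for $k\leq n$. Since $G_k\geq\eps^2$ and $\eps\leq R$,
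\begin{equation}
t_kG_k\geq\eta_k\frac{R^2G_k}{R^2+(R+\sqrt{G_k})^2}\geq\frac{2\eta_0}7\cdot\frac{\eps^2}5.
\end{equation}
Thus $n+1\leq175R^2/(2\eta_0^2\eps^2)$, which contradicts \eqref{e:count}. So $\max_{k\leq n}\varphi_k>V$, and Proposition~\ref{p:cert} gives $\|y_n-p\|<\eps$.

\ref{t:rate_low}: Translate so that $r=0$. We build $C_1$ and $C_2$ while answering. Let the $k$th query ask for a projection of $w_k$ onto $C_{i_k}$. Choose a unit vector $e_k$ orthogonal to $w_1,\dots,w_k,e_1,\dots,e_{k-1}$, put $\eps e_k$ into $C_{i_k}$, and return a nearest point to $w_k$ among those put into $C_{i_k}$ so far. When the method returns $y$, choose $p$ of norm $\eps$ orthogonal to $y$ and to all $w_k$ and $e_k$, and put $p$ into both sets.

Every point added after the $k$th query has the same distance from $w_k$ as $\eps e_k$. So all answers are correct for the final sets. Clearly $C_1\cap C_2=\{p\}$ and $\|y-p\|\geq\eps$. Set
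\begin{equation}
v:=\frac{\delta\eps}2\sum_k(-1)^{i_k}e_k,\qquad v_1:=-\frac p2+v,\qquad v_2:=-\frac p2-v,\qquad a_1=a_2:=\frac{1-\delta}2.
\end{equation}
For $x\in C_i\smallsetminus\{p\}$, we have $\scal{v_i}{x-p}=(1-\delta)\eps^2/2=\frac{a_i}2\|x-p\|^2$. Finally, $p+v_1+v_2=0$ and $\|v_1\|+\|v_2\|\leq\eps\sqrt{1+\delta^2N}\leq R$.
\end{proof}

If suitable weights are known in advance, they need not be updated. The iteration of \cite{DP20} itself then converges under the one-point condition, provided that its stepsize is large.

\begin{proposition}[fixed weights]
\label{p:DR}
Let $m=2$ and let \eqref{e:H} hold. Let $s_1+s_2=1$ with $\nu:=\min_i(s_i-a_i)>0$, and set $\bar f_i:=f_i+\frac{s_i}2\|\cdot-r\|^2$. Let $\gamma>1/\nu$, $\kappa\in\left]0,1\right]$, $w_0\in X$, and
\begin{equation}
x_1^n\in\prox_{\gamma\bar f_1}(w_n),\qquad x_2^n\in\prox_{\gamma\bar f_2}(2x_1^n-w_n),\qquad w_{n+1}:=w_n+2\kappa(x_2^n-x_1^n).
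\end{equation}
Then $\sum_n\|x_i^n-p\|^2<+\infty$ for $i=1,2$.
\end{proposition}
\begin{proof}
Set $\bar v_i:=v_i+s_i(p-r)$. Then $\bar v_2=-\bar v_1$ and $\bar f_i\geq\bar f_i(p)+\scal{\bar v_i}{\cdot-p}+\frac\nu2\|\cdot-p\|^2$. If $x\in\prox_{\gamma\bar f_i}(w)$, comparing the values at $x$ and $p$ gives $\scal{w-p-\gamma\bar v_i}{x-p}\geq\frac{1+\gamma\nu}2\|x-p\|^2$. Equivalently,
\begin{equation}
\|2x-w-p+\gamma\bar v_i\|^2\leq\|w-p-\gamma\bar v_i\|^2-2(\gamma\nu-1)\|x-p\|^2.
\end{equation}
Apply this for $i=1$ and then for $i=2$, and use the convexity of $\|\cdot\|^2$. With $\bar w:=p+\gamma\bar v_1$, we get
\begin{equation}
\|w_{n+1}-\bar w\|^2\leq\|w_n-\bar w\|^2-2\kappa(\gamma\nu-1)\big(\|x_1^n-p\|^2+\|x_2^n-p\|^2\big).
\end{equation}
Summing over $n$ completes the proof.
\end{proof}

\section{Applications}
\label{s:appl}

From now on, $f_i=\iota_{C_i}$, so that a query is a projection and $S=P_{C_1\cap\dots\cap C_m}(r)$. The \emph{Voronoi cell} of a set $C$ at $p\in C$ is the convex set
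\begin{equation}
\label{e:cell}
P_C^{-1}(p)=\menge{z\in X}{\forall x\in C,\ \scal{z-p}{x-p}\leq\tfrac12\|x-p\|^2}.
\end{equation}
For $p\in\bigcap_iC_i$, we define
\begin{equation}
W(p):=\conv\big(P_{C_1}^{-1}(p)\cup\dots\cup P_{C_m}^{-1}(p)\big).
\end{equation}
For convex sets, $W(p)=p+\sum_iN_{C_i}(p)$, where $N_{C_i}$ is the normal cone. In that case, the condition on $r$ in \ref{c:vor_a} below is the range condition of \cite{AC18,DP20}.

\begin{corollary}[projection onto intersection of nonconvex sets]
\label{c:voronoi}
Let $p\in S$ and run \eqref{e:alg} with $\eps=0$. Then the following hold:
\begin{enumerate}
\item\label{c:vor_a} The one-point condition holds at $p$ with some constants if and only if $r\in p+\theta(W(p)-p)$ for some $\theta\in\left]0,1\right[$. In this case, $x_i^n\to p$ strongly for every $i$.
\item\label{c:vor_b} Suppose that $p$ is an isolated point of every $C_i$. Then $\eps_*=0$ if and only if $r\in\inte W(p)$. In this case, $x_1^n=\dots=x_m^n=p$ for all large $n$.
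\end{enumerate}
\end{corollary}
\begin{proof}
\ref{c:vor_a}: By \eqref{e:cell}, inequality \eqref{e:H1} says that $p+v_i/a_i\in P_{C_i}^{-1}(p)$. So \eqref{e:H} gives the inclusion with $\theta=\sum_ia_i$. Conversely, since the cells are convex, the inclusion gives $r-p=\sum_i\theta_i(w_i-p)$ with $w_i\in P_{C_i}^{-1}(p)$, $\theta_i\geq0$, and $\sum_i\theta_i=\theta$. Take $v_i:=\theta_i(w_i-p)$ and $a_i:=\theta_i+(1-\theta)/(2m)$. The convergence follows from Theorem~\ref{t:conv}\ref{t:conv_b}.

\ref{c:vor_b}: Choose $s>0$ with $\|x-p\|\geq s$ for all $x\in\big(\bigcup_iC_i\big)\smallsetminus\{p\}$. Then $p\in\inte W(p)$, so $\inte W(p)$ is the union of the sets $p+\theta(W(p)-p)$ over $\theta\in\left]0,1\right[$. In view of \ref{c:vor_a} and \eqref{e:exact}, it remains to show that $\eps_*=0$ implies the one-point condition.

Take a splitting $\lambda$ whose radius $\tau$ satisfies $m\tau^2/s^2+2\tau/s<1$. For each summand in \eqref{e:L}, the value at $p$ exceeds the minimum by at most $V-\Phi(\lambda)=\sigma_0\tau^2/2$. Hence $\|z_0-p\|\leq\tau$ and
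\begin{equation}
\forall x\in C_i,\quad\sigma_i\scal{z_i-p}{x-p}\leq\frac{\sigma_i}2\|x-p\|^2+\frac{\sigma_0\tau^2}2.
\end{equation}
Therefore \eqref{e:H1} holds with
\begin{equation}
v_i:=\sigma_i(z_i-p)+\frac{\sigma_0}m(z_0-p)\quad\text{and}\quad a_i:=\sigma_i+\sigma_0\Big(\frac{\tau^2}{s^2}+\frac{2\tau}{ms}\Big).
\end{equation}
These satisfy $\sum_iv_i=r-p$ and $\sum_ia_i<1$.
\end{proof}

We finally take $X=\RR^d$ and write $N_C$ for the limiting normal cone \cite{RW98}. A closed set $C$ has \emph{reach at least $\rho$} (see \cite[Section~4]{Fed59}) if
\begin{equation}
\label{e:reach}
\forall x,x'\in C,\ \forall v\in N_C(x),\quad\scal v{x'-x}\leq\frac{\|v\|}{2\rho}\|x'-x\|^2.
\end{equation}
Let $\mathcal K_d(\rho,\vartheta,h)$ be the class of pairs $(C_1,C_2)$ of closed subsets of $\RR^d$ with reach at least $\rho$ such that $\dist(r,C_1\cap C_2)\leq h$ and
\begin{equation}
\label{e:trans}
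\forall x\in C_1\cap C_2,\ \forall v_1\in N_{C_1}(x),\ \forall v_2\in N_{C_2}(x),\quad\|v_1+v_2\|\geq\vartheta(\|v_1\|+\|v_2\|).
\end{equation}

\begin{theorem}[sharp threshold for sets of positive reach]
\label{t:reach}
Let $\rho,h\in\RPP$ and $\vartheta\in\left]0,1\right[$. Then the following hold:
\begin{enumerate}
\item\label{t:reach_up} Suppose that $h<\vartheta\rho$ and $0<\eps\leq h$. For every $d$ and every pair in $\mathcal K_d(\rho,\vartheta,h)$, the nearest common point to $r$ is unique. Algorithm \eqref{e:alg}, with parameters depending only on $(\rho,\vartheta,h,\eps)$, finds it with error less than $\eps$ using
\begin{equation}
O\bigg(\frac{h^2\rho^2}{(\vartheta\rho-h)^2\eps^2}\bigg)
\end{equation}
projections, where the implied constant is absolute.
\item\label{t:reach_low} Suppose that $h>\vartheta\rho$. There are $\eps,c,d_0\in\RPP$, depending only on $(\rho,\vartheta,h)$, with the following property. For $d\geq d_0$ and every randomized method using at most $\exp(cd)$ projections, there is a pair in $\mathcal K_d(\rho,\vartheta,h)$ with $C^\infty$ boundaries for which the output lies within distance $\eps$ of $P_{C_1\cap C_2}(r)$ with probability at most $\exp(-cd)$. Here each query returns the lexicographically smallest nearest point.
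\end{enumerate}
\end{theorem}
\begin{proof}
\ref{t:reach_up}: Let $p\in P_{C_1\cap C_2}(r)$, so that $r-p\in N_{C_1\cap C_2}(p)$. By \eqref{e:trans}, $N_{C_1}(p)\cap(-N_{C_2}(p))=\{0\}$, and so $N_{C_1\cap C_2}(p)\subseteq N_{C_1}(p)+N_{C_2}(p)$ by \cite[Theorem~6.42]{RW98}. Thus $r-p=v_1+v_2$ with $v_i\in N_{C_i}(p)$ and $\|v_1\|+\|v_2\|\leq h/\vartheta$. By \eqref{e:reach}, the one-point condition holds with
\begin{equation}
R:=\frac h\vartheta,\qquad\delta:=\frac12\Big(1-\frac h{\vartheta\rho}\Big),\qquad a_i:=\frac{\|v_i\|}\rho+\frac\delta2.
\end{equation}
Hence $S=\{p\}$, and Theorem~\ref{t:rate}\ref{t:rate_up} applies.

\ref{t:reach_low}: We perturb the exteriors of two balls. A small bump, common to both sets, determines the solution. Each set also has a larger deformation of its own, which hides the bump from its projector.

\emph{Step 1: the sets.} Choose $\rho'>\rho$ and $\vartheta'\in\left]\vartheta,1\right[$ with $\vartheta'\rho'<h$. After translating and rescaling, $r=0$ and $\vartheta'\rho'=1$. Let $b:=\sqrt{\rho'^2-1}>0$. Fix a $C^\infty$ function $\chi\colon\RR\to[0,1]$ supported in $[1/2,2]$ with $\chi(1)=1$, and set $\beta(t):=t^2\chi(t)$. Let $e_1,e_2,e_3$ be orthonormal, write $\xi_j:=\scal x{e_j}$, and let $e$ be a unit vector orthogonal to $e_1,e_2,e_3$. For $i=1,2$ and a small $s>0$, define
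\begin{equation}
\phi_i^0(x):=\frac12(\|x\|^2-1)-(-1)^ib\,\xi_3+\frac32s\,\xi_i^2
\quad\text{and}\quad
\phi_i^e(x):=\phi_i^0(x)+s\beta(\scal xe).
\end{equation}
Let $C_i^0:=\{\phi_i^0\geq0\}$ and $C_i^e:=\{\phi_i^e\geq0\}$, so that $C_i^0\subseteq C_i^e$. All constants below are independent of $d$ and $e$.

With $o_i:=(-1)^ibe_3$, both functions are nonnegative perturbations of $\frac12(\|x-o_i\|^2-\rho'^2)$. Hence their zeros, and all points outside $C_i^0$, have norm at most $2\rho'$. At a zero $x$ of $\phi_i^e$, we have $\|x-o_i\|=\rho'+O(s)$ and $\nabla\phi_i^e(x)=x-o_i+O(s)$. For small $s$, the boundary of $C_i^e$ is therefore smooth, with normal cone $-\RP\nabla\phi_i^e(x)$. The Hessian of $\phi_i^e$ has norm at most $1+O(s)$ everywhere, so
\begin{equation}
\forall x'\in C_i^e,\quad0\leq\phi_i^e(x')\leq\scal{\nabla\phi_i^e(x)}{x'-x}+\frac{1+O(s)}2\|x'-x\|^2.
\end{equation}
Since $\rho'>\rho$, this gives \eqref{e:reach} for small $s$.

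At a common zero $x$ of $\phi_1^e$ and $\phi_2^e$, we have $\|x\|=1+O(s)$ and $\xi_3=O(s)$. Both unit normals then have inner product $\vartheta'+O(s)$ with $-x/\|x\|$, which gives \eqref{e:trans} for small $s$. At the other common points, one normal cone is $\{0\}$ and \eqref{e:trans} is trivial. Also, $e$ is a common point of norm $1<h$. So $(C_1^e,C_2^e)\in\mathcal K_d(\rho,\vartheta,h)$, and the same argument applies to $(C_1^0,C_2^0)$.

\emph{Step 2: the solutions.} Let $x\in C_1^e\cap C_2^e$ with $\scal xe\leq1/2$. Adding the two defining inequalities gives $(1+\frac32s)\|x\|^2\geq1$, so $\|x\|>t_0:=\sqrt{1-3s/2}$. On the other hand, $\phi_i^e(t_0e)=s(\beta(t_0)-3/4)\geq0$ for small $s$. Consequently,
\begin{equation}
\label{e:where}
\forall p\in P_{C_1^e\cap C_2^e}(0),\quad\|p\|\leq1\quad\text{and}\quad\scal pe>1/2.
\end{equation}
We now fix $s$ small enough for Steps 1 and 2.

\emph{Step 3: the bump is hidden.} We show that, for a sufficiently small constant $\tau>0$,
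\begin{equation}
\label{e:hidden}
z\in C_i^0\ \text{ or }\ \scal ze\leq\tau\quad\implies\quad P_{C_i^e}(z)=P_{C_i^0}(z).
\end{equation}
This is clear for $z\in C_i^0$. Let $z\notin C_i^0$ with $\scal ze\leq\tau$, and let $x\in C_i^e\smallsetminus C_i^0$. Then $t:=\scal xe\in[1/2,2]$. Let $\xi':=\pm\sqrt{\xi_i^2+t^2}$, with the sign chosen so that $\xi'\scal z{e_i}\geq0$, and put
\begin{equation}
x':=x-te+(\xi'-\xi_i)e_i.
\end{equation}
Then $\|x'\|=\|x\|\leq2\rho'$ and $(\xi'-\xi_i)\scal z{e_i}\geq0$. It follows that
\begin{equation}
\|x'-z\|^2\leq\|x-z\|^2+4\tau
\quad\text{and}\quad
\phi_i^0(x')=\phi_i^0(x)+\frac32st^2\geq\phi_i^e(x)+\frac12st^2\geq\frac s8.
\end{equation}
On bounded sets, $\phi_i^0$ has a Lipschitz constant independent of $d$. So $C_i^0$ contains the ball around $x'$ of some constant radius $\nu>0$. As $z$ lies outside this ball,
\begin{equation}
\dist(z,C_i^0)\leq\|x'-z\|-\nu\leq\|x-z\|+2\sqrt\tau-\nu.
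\end{equation}
If $\tau<\nu^2/4$, then $x$ is not a nearest point to $z$ in $C_i^e$. This proves \eqref{e:hidden}.

\emph{Step 4: the probability.} Run the method on $(C_1^0,C_2^0)$, with at most $N$ queries and output $y$. Independently, draw $e$ uniformly from the unit sphere of $\{e_1,e_2,e_3\}^\perp$. For fixed $z$ with $\|z\|\leq B$ and for $a>0$, the spherical cap estimate \cite[Lemma~2.2]{Bal97} gives
\begin{equation}
\Pr\big(\scal ze>a\big)\leq\exp\big(-(d-3)a^2/(2B^2)\big).
\end{equation}
By \eqref{e:hidden}, the run on $(C_1^e,C_2^e)$ with the same random choices is identical unless some queried point $z$ with $\|z\|\leq2\rho'$ has $\scal ze>\tau$. By \eqref{e:where}, $y$ can be within distance $1/4$ of a solution only if $\|y\|\leq5/4$ and $\scal ye>1/4$. The probability of success with accuracy $1/4$, averaged over $e$, is thus at most
\begin{equation}
N\exp\Big(-\frac{(d-3)\tau^2}{8\rho'^2}\Big)+\exp\Big(-\frac{d-3}{50}\Big).
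\end{equation}
If $c$ is small, $d$ is large, and $N\leq\exp(cd)$, this is at most $\exp(-cd)$. For some $e$, the probability of success does not exceed this average, which completes the proof.
\end{proof}

Theorem~\ref{t:reach} does not decide the boundary case $h=\vartheta\rho$, and we do not claim that the dependence on $\eps$ in its first part is optimal for sets of positive reach.

\end{document}
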